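# When Is Transparency the Optimal Design for Social Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A benevolent recommender system can encourage experimentation by withholding what it knows. We ask when it should do so if users' tastes are private and are not elicited, each product is either good or bad, and reviews are i.i.d. given quality.

With one product, and under a mild regularity condition on the cost distribution, full transparency maximizes welfare for every review technology, prior and horizon if and only if one explicit function, the *regret per review*, is concave. With many products of independent quality and logit demand, full transparency maximizes discounted welfare whenever the utility gap between good and bad products is at most an absolute constant times the square root of the outside option's smallest market share. This holds for any number of products, review technologies, priors and discount factor. The square root is the right order, and the critical gap tends to 1.59… as the outside share tends to one. Both results establish exact optimality against all history-dependent and secretly randomized disclosure policies.

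## 1 Introduction

A person who tries a new restaurant and reviews it does a favor to everyone who comes later. Since he is not paid for the favor, too few reviews are written. A platform that controls the reviews has a remedy: it can describe a little-known product in the same terms as a proven one, so that users experiment without knowing it. Much of the theory of recommender systems studies how best to do this.

The remedy is cheap when users are alike, because the platform can make a recommendation just credible enough to be followed. It is costly when they differ in ways the platform cannot see. A blurred message draws some users to the little-known product, but it also drives others away from the proven one. When does the second effect outweigh the first, so that the platform should simply report what it knows?

One would expect the answer to depend on how informative reviews are, whether good or bad news travels faster, and how patient the platform is. We show that in large classes of markets it depends on none of these. We assume throughout that reviews are i.i.d. given quality and that the platform neither observes nor elicits the current user's taste. Quality is binary except in Section 5.

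Our first result concerns one product. Divide the expected loss of a user who acts on the belief $p$ by the probability that he consumes and writes a review. Under a mild regularity condition, transparency is optimal for all review technologies, priors and horizons exactly when this ratio is concave in $p$ (Proposition 1). The test involves only the demand curve. When it is passed, experimentation is still inefficiently low in general, yet no disclosure policy recovers any of the loss.

Our second result concerns many products of independent quality under logit demand (Proposition 2). The platform now faces a discounted multi-armed bandit problem with incentive constraints. Let $\kappa$ be the utility gap between a good and a bad product, and suppose at least a fraction $\pi$ of users always takes the outside option. Transparency solves the problem exactly when $\kappa$ is below a critical value of order $\sqrt\pi$, whatever the number of products, their review technologies and the discount factor. As $\pi\to1$, the critical value approaches the gap at which a good product sells about 4.9 times as much as it would if it were known to be bad.

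We build on Che and Hörner (2013, published in revised form in 2018). They show that over-recommendation is optimal when costs are known. They also show that transparency is optimal in one environment with private costs, in which costs are uniform and information comes only as conclusive good news (their Propositions 7 and 8). Their proof uses a closed-form value function. Proposition 1 contains the discrete-time counterpart of that result and identifies the property of demand behind it.

Kremer, Mansour and Perry (2014), Papanastasiou, Bimpikis and Savva (2018) and Mansour, Slivkins and Syrgkanis (2020) study the gains from concealment when preferences are known. With private types and deterministic rewards, Immorlica et al. (2019) give policies that eventually explore everything that can be explored. Another literature shows that diversity among users gives myopic behavior low regret (Schmit and Riquelme, 2018; Kannan et al., 2018; Bastani, Bayati and Khosravi, 2021). Koh and Li (2026) compare transparency with design, for two products and heterogeneous tastes, by the probability of long-run efficiency. These results on heterogeneous users concern rates or limits. Ours say that no policy improves on transparency by any amount.

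Our method reduces the dynamic problem to static persuasion problems (Kamenica and Gentzkow, 2011), and the pooling comparison we use is in the spirit of Rayo and Segal (2010). The difficulty is that the sender's payoff includes the endogenous value of a review, which must be controlled for all technologies at once. For many products we also borrow the device of independent exponential clocks from Athreya and Karlin (1968).

## 2 Model

A product has quality $\theta\in\{0,1\}$, and the prior probability that $\theta=1$ is $p_0$. One short-lived user arrives at each date $t=0,1,\dots$. He obtains $\theta-c_t$ if he consumes and zero otherwise. The costs $c_t$ are private, integrable, independent of everything else, and i.i.d. with distribution function $F$. We assume that

$$F(1)>0,\qquad F(1)-F(c)=O(1-c)\ \text{ as } c\uparrow1. \tag{1}$$

Atoms and gaps below $1$ are allowed.

Each consumption yields a review, seen only by the designer. Given $\theta$, reviews are i.i.d. with density $q_\theta$ with respect to some measure. The pair $(q_0,q_1)$ is the *technology*, and it is unrestricted. For instance, a review may be blank with high probability and conclusive otherwise, as in Poisson models of learning.

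The designer commits to a *policy*. At each date she sends a message that may depend on everything she has seen, including her own past coin flips, but not on $c_t$. The user knows the policy and the date, and sees only his message. Public announcements are a special case, since a message may repeat earlier ones.

Let $p_t$ be the designer's posterior and $m_t=E[p_t\mid\text{message}]$ the user's. He consumes if $c_t\le m_t$. Up to a constant, his expected surplus is $G(m_t)$, where

$$G(p):=\int_0^pF(c)\,dc .$$

Welfare is $\sum_{t<N}EG(m_t)$ with horizon $N$, and $\sum_t\delta^tEG(m_t)$ with discount factor $\delta\in(0,1)$. Two benchmarks are useful.

- **Full transparency (FT).** The designer announces $p_t$, so that $m_t=p_t$.
- **First best.** The designer observes costs and dictates choices. Her cost cutoff exceeds $p_t$ by the social value of a review.

Let $Tu(p)$ be the expectation of $u$ at the posterior after one review, starting from the belief $p$. Under FT, beliefs have the transition operator $Pu:=u+F\cdot(Tu-u)$. Define

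$$U_n:=P^nG,\qquad V_n:=\sum_{j<n}U_j,\qquad I_n:=TV_n-V_n .$$

Thus $I_n$ is the value of a review under FT when $n$ users remain. The recursion $V_{n+1}=G+PV_n$ reads

$$U_n=G+FI_n. \tag{2}$$

With discounting, let $V:=\sum_j\delta^jU_j$ and $I:=\delta(TV-V)$.

For a random belief $X$ with mean $m$, define the *cost of pooling*

$$\Delta(X;I):=E\big[G(X)-G(m)+(F(X)-F(m))\,I(X)\big]. \tag{3}$$

It adds the current user's loss of information to the effect of moving reviews from optimistic histories to pessimistic ones. Write $\Delta_t(I)$ for (3) when $X$ has the conditional law of $p_t$ given the date-$t$ message.

**Lemma 1.** *The welfare of FT minus that of any other policy equals $\sum_{t<N}E\Delta_t(I_{N-1-t})$ with horizon $N$, and $\sum_t\delta^tE\Delta_t(I)$ with discounting.*

*Proof.* Given the designer's history and current message, $V_n(p_{t+1})$ has expectation $V_n(p_t)+F(m_t)I_n(p_t)$. By (2),

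$$E[V_{n+1}(p_t)-V_n(p_{t+1})-G(m_t)]=E\Delta_t(I_n).$$

Set $n=N-1-t$ and sum over $t$. Likewise $E[V(p_t)-\delta V(p_{t+1})-G(m_t)]=E\Delta_t(I)$. Multiply by $\delta^t$ and sum. ∎

Hence FT is optimal if pooling never has a negative cost. There is also a converse. Its proof, like all remaining proofs, is in the Appendix.

**Lemma 2.** *Suppose $\Delta(X;I)<0$ for some technology, some $\delta$ and some two-valued $X$. Then FT is suboptimal at $\delta$ for some prior and technology.*

## 3 Optimality of Full Transparency

Let $s:=G(1)$. A user with belief $p$ would expect $sp$ if he were told the quality. His regret and the *regret per review* are therefore

$$R(p):=sp-G(p),\qquad \varphi(p):=\frac{R(p)}{F(p)} .$$

**Proposition 1.** *In the model of Section 2, under (1), the following are equivalent.*

*(i) $F>0$ on $(0,1]$, and $\varphi$ is concave there.*

*(ii) FT is optimal for every technology, prior and finite horizon.*

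*(iii) FT is optimal for every technology, prior and discount factor.*

The following heuristic explains why $\varphi$ appears. Total undiscounted regret is $\sum_tE[F(m_t)\varphi(m_t)]$, so society pays $\varphi(m)$ for each review written by a user with belief $m$. As long as reviews keep coming, the designer's belief after a given number of them does not depend on the policy. All she can do is average these beliefs before showing them to users. If $\varphi$ is concave, averaging raises the price.

This reasoning ignores the possibility that pooling makes reviews arrive *sooner*, which matters at any finite horizon. The substance of Proposition 1 is that this never reverses the conclusion.

### 3.1 Why the technology does not matter

The proof rests on two lemmas. The first holds for every cost distribution, and it is all we need to know about the technology.

**Lemma 3.** *For every technology and every $n$, we have $G(p)\le U_n(p)\le sp$, and $U_n(p)/p$ is nondecreasing on $(0,1]$.*

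The second involves only the cost distribution. For $v\in(0,1]$, let

$$g(v):=\frac{G(v)}v,\qquad \varphi_v(p):=\frac{g(v)p-G(p)}{F(p)} .$$

This is the regret per review when a good product is worth $v$ and $p$ is its expected value. In particular $\varphi_1=\varphi$.

**Lemma 4.** *Under (1) and condition (i), $F$ is continuous on $(0,1]$ and each $\varphi_v$ is concave on $(0,v]$.*

Given a pool with mean $m$, Lemma 3 provides a $v$ such that $I_n$ crosses $\varphi_v$ from below at $m$. Pooling moves reviews toward low beliefs, so it is less attractive under $I_n$ than under $\varphi_v$. Lemma 4 shows that it is unattractive even under $\varphi_v$.

### 3.2 Cost distributions

Call $F$ *transparent* if it satisfies the conditions of Proposition 1.

**Corollary 1.**

*(a) $F(c)=c^\alpha$ on $[0,1]$, with $\alpha>0$, is transparent if and only if $\alpha\le1$.*

*(b) $F(c)=1-(1-c)^\beta$ on $[0,1]$ is transparent for every $\beta\ge1$.*

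*(c) The uniform distribution on $[0,\bar c]$ is transparent if and only if $\bar c\ge1$.*

*(d) No distribution satisfying (1) with an atom in $(0,1)$ is transparent.*

*(e) Let $F$ have a positive $C^1$ density on $[0,1]$, and add a relative mass $\rho\ge0$ of zero-cost users. There is a finite $\rho^*$ such that the resulting distribution is transparent if and only if $\rho\ge\rho^*$.*

The model with a single known cost falls under (d). Uniform costs on $[0,1]$ give the linear function $\varphi(p)=(1-p)/2$, so they lie on the boundary of the transparent class. Part (e) shows that transparency is nevertheless robust: any smooth positive density qualifies once there is enough free learning.

## 4 Many Products

There are now $K$ products, with independent qualities $\theta_a\in\{0,1\}$. Each has its own prior and technology. A user chooses one product, which he then reviews, or an outside option. His payoffs are

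$$\kappa\theta_a+\log w_a+\varepsilon_a\quad(a=1,\dots,K),\qquad \varepsilon_0\quad\text{(outside option)}.$$

The gap $\kappa>0$ and the weights $w_a>0$ are known. The shocks $\varepsilon_a$ are private and i.i.d. standard Gumbel. Policies are defined as before, and welfare is discounted.

The designer's posterior remains a product measure, with vector of means $p\in[0,1]^K$. Let

$$z_a:=w_ae^{\kappa p_a},\qquad Z:=1+\sum_az_a,\qquad Z_0:=1+\sum_aw_a,\qquad \sigma_a:=w_a/Z_0 .$$

A user whose posterior means are $p$ chooses $a$ with probability $F_a=z_a/Z$, and the outside option with probability $F_0=1/Z$. Up to a constant, his expected payoff is $G=\log(Z/Z_0)$.

Say that the market has *outside share at least $\pi$* if $F_0\ge\pi$ at all beliefs. For $\pi\in(0,1)$, let $\kappa^*(\pi)$ be the supremum of those $k$ for which FT is optimal in every market with $\kappa\le k$ and outside share at least $\pi$. Here "every market" ranges over all $K$, weights, priors, technologies and discount factors.

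**Proposition 2.** *In this logit model, there are absolute constants $0<\underline C<\overline C$ such that*

$$\underline C\sqrt\pi\ \le\ \kappa^*(\pi)\ \le\ \overline C\sqrt\pi\qquad\text{for all }\pi\in(0,1).$$

*If the outside share is at least $\pi$ and $\kappa\le\underline C\sqrt\pi$, every optimal policy has $m_t=p_t$ almost surely at all dates. Moreover,*

$$\lim_{\pi\to1}\kappa^*(\pi)=\bar\kappa=1.59\ldots,$$

*where $\bar\kappa$ is the positive root of $\kappa=2(1-e^{-\kappa})$.*

We have not tried to optimize $\underline C$ and $\overline C$.

The outside option matters for the following reason. If almost everyone buys something, news that raises all products equally is almost worthless to the user. It can still change which product the designer wants reviewed. She can then conceal this news at almost no cost and use it to steer choices.

Let $T_a$ be the review operator for product $a$, and let $L_a:=T_a-\mathrm{Id}$. Let $V$ be the value of FT, and let $I_a:=\delta L_aV$ be the value of a review of $a$. Given the history and the message, $\delta V(p_{t+1})$ has expectation $\delta V(p_t)+\sum_aF_a(m_t)I_a(p_t)$. So Lemma 1 still holds, with the product in (3) read as an inner product over $a=1,\dots,K$. The main step is the following estimate.

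**Lemma 5.** *There is an absolute constant $C$ such that, whenever $\kappa\le2$,*

$$|I_a|\le C\kappa^2,\qquad|\partial_aI_a|\le C\kappa^2,\qquad|\partial_bI_a|\le C\kappa^2\sigma_b\quad(b\ne a).$$

The bounds do not deteriorate as $\delta\to1$, as $K$ grows, or when products are learned about at very different speeds. They come from a change of clock. Suppose that product $a$ attracts users at Poisson rate $z_a$, and the outside option at rate one. The sequence of choices has the same law as under FT, but beliefs about different products now move independently. Discounting also factors across products, so the estimates reduce to one dimension.

## 5 More Than Two Qualities

With binary quality, the expected quality of a product determines how much remains to be learned about it. With a third level, a product known to be mediocre and an unknown product can have almost the same expected quality. Pooling them costs the user little and moves reviews to where they are useful. The restriction to binary quality therefore cannot simply be dropped.

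**Proposition 3.** *In the one-product model, let quality take values in $\{0,v,1\}$ with $0<v<1$, and let $F$ be continuous and strictly increasing on $[0,1]$. For every $\delta\in(0,1)$, there are a prior and a technology for which FT is suboptimal.*

## 6 Appendix

**Proof of Lemma 2.** Choose $p_0\in(0,1)$ with $F(p_0)>0$. Every distribution of posteriors with mean $p_0$ is generated by some technology. So there is a technology $T'$ that takes $p_0$ to each value of $X$ with positive probability.

Let each review come, observably, from $T'$ with probability $\epsilon$, and from the original technology otherwise. The value $V=(\mathrm{Id}-\delta P)^{-1}G$ is continuous in $\epsilon$ in the supremum norm. Hence $\Delta(X;I)<0$ persists for small $\epsilon>0$.

At date 1, both values of $X$ occur with positive probability. The designer can therefore send a special message, with positive probability, conditional on which $p_1$ has the law of $X$. Let her be transparent in all other cases. By Lemma 1, this policy beats FT. ∎

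**Proof of Lemma 3.** The bounds hold because beliefs form a martingale, $G$ is convex and $G(p)\le sp$.

The function $g$ is nondecreasing. Setting $g(0)=0$, we have under FT

$$U_n(p)=E[p_ng(p_n)]=p\,E[g(p_n)\mid\theta=1].$$

Take priors $0<p<p'$ and condition on $\theta=1$. Run the two markets with the same sequence of costs and the same list of reviews. Each market reads the next review on the list whenever one of its users consumes. Let $X_k\le X'_k$ be the posteriors after $k$ reviews, and let $N_t,N'_t$ be the numbers of reviews read before date $t$.

We claim that $N_t\le N'_t$. If $N_t=N'_t$, a user who consumes in the first market also consumes in the second. If $N_t<N'_t$, one more review cannot reverse the order. The claim follows by induction.

Given the costs, $N_n$ and $N'_n$ are bounded stopping times for the list of reviews. Also, $g(X'_k)$ is a submartingale given $\theta=1$, because

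$$E[g(X'_{k+1})\mid X'_k=x,\ \theta=1]=TG(x)/x\ge g(x).$$

Monotonicity of $g$ and optional sampling give

$$Eg(X_{N_n})\le Eg(X'_{N_n})\le Eg(X'_{N'_n}),$$

that is, $U_n(p)/p\le U_n(p')/p'$. ∎

**Proof of Lemma 4.** Scaling $F$ leaves each $\varphi_v$ unchanged, so let $F(1)=1$. If $R\equiv0$, then $F$ is constant on $[0,1]$ and every $\varphi_v$ vanishes. Otherwise $R$ and $\varphi$ are concave and positive on $(0,1)$. Then $F=R/\varphi$ is locally Lipschitz there, and it is continuous at $1$ by (1).

*Step 1: $\varphi'\ge-1/2$.* Let $H(p):=\int_p^1(1-F)$ and $\mu:=H(0)=1-s>0$. Then $R=\mu(1-p)-H$, so $\varphi(1)=0$ and $\varphi'(1-)=-\mu$. By concavity, $\varphi'\ge-\mu$ and $\varphi\le\mu(1-p)$.

The last inequality rearranges to $H\ge-\mu(1-p)H'$. Hence $H/(1-p)^{1/\mu}$ is nondecreasing, and $H\ge\mu(1-p)^{1/\mu}$. By (1), $H=O((1-p)^2)$. Therefore $\mu\le1/2$.

*Step 2: $pF(p)\le2G(p)$.* Fix $p\in(0,1)$ and let $b:=p+2\varphi(p)$. For $x\le p$, Step 1 gives $\varphi(x)\le(b-x)/2$, that is, $F(x)\ge2R(x)/(b-x)$. Since $R'=s-F$,

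$$\frac d{dx}\frac{R(x)}{(b-x)^2}\le\frac s{(b-x)^2}.$$

Integrating from $0$ to $p$ gives $bR(p)\le sp(b-p)$. Equivalently,

$$pR(p)\le(b-p)G(p)=2\varphi(p)G(p).$$

Divide by $\varphi(p)$.

*Step 3: concavity.* Direct calculation gives, almost everywhere,

$$W:=\varphi\varphi_v'-\varphi_v\varphi'=-(s-g(v))\frac{pF-G}{F^2},\qquad 
\Big(\frac{pF-G}{F^2}\Big)'=\frac{F'\,(2G-pF)}{F^3}\ge0 .$$

Since $g(v)\le s$, the function $W$ has a nonincreasing, locally Lipschitz version. Hence $\varphi_v'=(W+\varphi_v\varphi')/\varphi$ has locally bounded variation. As measures on $(0,v)$,

$$\varphi\,d\varphi_v'=dW+\varphi_v\,d\varphi'\le0,$$

because $\varphi_v\ge0$ there. So $\varphi_v$ is concave on $(0,v)$, and by continuity on $(0,v]$. ∎

**Proof of Proposition 1.** *(i) implies (ii).* By Lemma 1, it suffices to show $\Delta(X;I_n)\ge0$ for all $X$ and $n$. We may assume $m=EX\in(0,1)$.

By Lemma 3 and the continuity of $g$, there is $v\in[m,1]$ with $g(v)=U_n(m)/m$. Lemma 3 and (2) then give

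$$I_n\le\varphi_v\ \text{on }(0,m],\qquad I_n\ge\varphi_v\ \text{on }[m,v],\qquad I_n\ge0\ \text{on }[v,1].$$

Also $I_n(0)=0$. Since $F$ is nondecreasing,

$$G(x)+(F(x)-F(m))I_n(x)\ \ge\ \chi(x):=\begin{cases}0,&x=0,\\ g(v)x-F(m)\varphi_v(x),&0<x\le v,\\ G(x),&v\le x\le1.\end{cases}$$

We check that $\chi$ is convex. It is convex on $[v,1]$, and on $(0,v]$ by Lemma 4. At zero, $\chi(0+)\le0=\chi(0)$. If $v<1$, then

$$\chi'(v-)=g(v)+\frac{F(m)}{F(v)}\big(F(v)-g(v)\big)\le F(v)=\chi'(v+).$$

As $\chi(m)=G(m)$, Jensen's inequality yields

$$\Delta(X;I_n)\ge E\chi(X)-\chi(m)\ge0. \tag{4}$$

The same argument applies to the discounted $I$. Indeed $G+FI=(1-\delta)V$ is an average of the $U_n$, and so inherits the properties in Lemma 3.

*(ii) implies (iii).* Discounted welfare is the sum over $N\ge1$ of $(1-\delta)\delta^{N-1}$ times welfare with horizon $N$.

*(iii) implies (i).* With fully revealing reviews, $TV=sp/(1-\delta)$. The equation $V=G+\delta PV$ gives

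$$I=\frac{\delta R}{1-\delta+\delta F}. \tag{5}$$

Suppose $F(x)=0$ for some $x\in(0,1)$. Let $X$ take the values $x$ and $1$, with mean $m<1$ such that $F(m)>0$. As $\delta\to1$, we have $I(x)\to\infty$ and $I(1)=0$, so $\Delta(X;I)\to-\infty$.

Suppose instead that $F>0$ on $(0,1]$ but $\varphi$ is not concave. Choose a two-valued $X$ in $(0,1]$ with $E\varphi(X)>\varphi(m)$. As $\delta\to1$,

$$\Delta(X;I)\to\Delta(X;\varphi)=F(m)\big(\varphi(m)-E\varphi(X)\big)<0 .$$

In either case, Lemma 2 contradicts (iii). ∎

**Proof of Corollary 1.** In (a), $\varphi=(p^{1-\alpha}-p)/(1+\alpha)$. In (b), $\varphi=(1-p)/(1+\beta)$. In (c), $\varphi=(1-p)/2$ if $\bar c\ge1$. If $\bar c<1$, its slope rises from $-1/2$ to $-\bar c/2$ at $\bar c$. Part (d) follows from Lemma 4.

In (e), the regret per review is $R/(\rho+F)$. Let $f=F'$. Differentiating twice shows that this function is concave if and only if

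$$R\Big(\frac{2f}{\rho+F}-\frac{f'}f\Big)\le2s+\rho-F\quad\text{on }(0,1).$$

The set of $\rho\ge0$ satisfying this is closed, is preserved by increasing $\rho$, and contains all large $\rho$. ∎

**Proof of Lemma 5.** All constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the supremum norm. Since $\kappa\le2$, the ratios $z_a/w_a$, $Z/Z_0$ and $F_a/\sigma_a$ lie between positive absolute constants. Note that $\sum_a\sigma_a\le1$.

*Step 1: factorization.* Let $r:=1-\delta$, $\Phi:=ZG$ and $A_a:=\delta z_aL_a-rz_a$. Multiplying $V=G+\delta V+\delta\sum_aF_aL_aV$ by $Z$ gives

$$\Big(r-\sum_aA_a\Big)V=\Phi,\qquad\text{where }\ r-\sum_aA_a=rZ-\delta\sum_az_aL_a .$$

The bounded operators $A_a$ act on different coordinates, so they commute. Each $e^{tA_a}$ is positive, because $A_a$ plus a large multiple of the identity is positive. Since $A_a1=-rz_a$,

$$\exp(-rw_ae^\kappa t)\le e^{tA_a}1\le\exp(-rw_at). \tag{6}$$

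Therefore $V=\Gamma\Phi$, where

$$\Gamma:=\Big(r-\sum_aA_a\Big)^{-1}=\int_0^\infty e^{-rt}\prod_ae^{tA_a}\,dt .$$

The operator $\Gamma$ commutes with each $A_a$.

*Step 2: the speed of learning about one product.* Drop the subscript $a$. Let $\nu(x)$ be the variance of the posterior after one review from the belief $x$. Since the posterior has mean $x$, Taylor's theorem gives $|Lu|\le\frac12\|u''\|\nu$.

Let $\psi(x):=\sqrt{x(1-x)}\le\frac12$ and $h:=1-\int\sqrt{q_0q_1}$. Bayes' rule gives $T\psi=(1-h)\psi$. Hence

$$\nu=\psi^2-T(\psi^2)\le\psi^2-(T\psi)^2\le2h\psi^2\le h\psi .$$

Also $A\psi\le-(\delta h+r)w\psi$, so $e^{tA}\psi\le e^{-(\delta h+r)wt}\psi$. It follows that

$$e^{tA}(\delta z\nu)\le e^{-rwt}\omega(t),\qquad \omega(t):=\tfrac12e^\kappa\delta wh\,e^{-\delta wht},\qquad\int_0^\infty\omega=O(1). \tag{7}$$

*Step 3: sensitivity to the initial belief.* We claim that, for $u\in C^2[0,1]$,

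$$\|(e^{tA}u)'\|=O\Big(e^{-rwt}\big(\|u'\|+\|u''\|+\kappa rwt\|u\|\big)\Big). \tag{8}$$

For $\theta\in\{0,1\}$ write $u^\theta:=u+(\theta-x)u'$, so that $u'=u^1-u^0$. These are the two partial derivatives of the homogeneous function

$$\tilde u(y_0,y_1):=(y_0+y_1)\,u\Big(\frac{y_1}{y_0+y_1}\Big).$$

The corresponding function for $Tu$ is $\int\tilde u(y_0q_0,y_1q_1)$. Differentiating under the integral gives

$$(Tu)^\theta=T^\theta u^\theta,$$

where $T^\theta$ takes the expectation over one review conditional on quality $\theta$. This identity holds on the beliefs that give $\theta$ positive probability, a set preserved by $T^\theta$. By dominated convergence, the right side has limits at both endpoints. Thus $T$, and hence $A$, is bounded on $C^1[0,1]$.

Let $u_t:=e^{tA}u$ and $A^\theta:=\delta z(T^\theta-\mathrm{Id})-rz$. The semigroup of $A^\theta$ is also positive and satisfies (6). Since $z'=\kappa z$, we have $\partial_tu_t^\theta=A^\theta u_t^\theta+\kappa(\theta-x)\partial_tu_t$. Consequently

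$$u_t^\theta=e^{tA^\theta}u^\theta+\kappa\int_0^te^{(t-\tau)A^\theta}\big[(\theta-x)\,e^{\tau A}Au\big]d\tau .$$

By (6) and (7),

$$\|e^{\tau A}Au\|\le e^{-rw\tau}\big(\tfrac12\omega(\tau)\|u''\|+rwe^\kappa\|u\|\big).$$

So the integral term is within the bound (8). Next, $|u^\theta-u(0)|\le2\|u'\|$, and (6) gives

$$|e^{tA^1}u^1-e^{tA^0}u^0|\le e^{-rwt}\big(4\|u'\|+(e^\kappa-1)rwt\|u\|\big).$$

This proves (8).

*Step 4: bounds on $\Gamma$.* For smooth $u$ on $[0,1]^K$, let

$$[u]_k:=\|\partial_ku\|+\|\partial_k^2u\|+\kappa\sigma_k\|u\| .$$

Then, for all $k$ and all $j\ne k$,

$$\|\Gamma(ru)\|\le\|u\|/Z_0,\qquad\|\partial_k\Gamma(ru)\|=O([u]_k/Z_0), \tag{9}$$

$$\|\Gamma(\delta z_kL_ku)\|=O(\|\partial_k^2u\|),\qquad\|\partial_k\Gamma(\delta z_jL_ju)\|=O([\partial_j^2u]_k). \tag{10}$$

The undifferentiated bounds follow from (6) and (7). For the others, apply $e^{tA_k}$ first and use (8) with the remaining coordinates fixed. Then apply the other semigroups, which are positive and commute with $\partial_k$. For (9), this gives a constant times

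$$\int_0^\infty re^{-rZ_0t}\big(\|\partial_ku\|+\|\partial_k^2u\|+\kappa rw_kt\|u\|\big)dt=[u]_k/Z_0 .$$

For (10), use $|\partial_k^iL_ju|\le\frac12\nu_j\|\partial_k^i\partial_j^2u\|$ for $i=0,1,2$, together with (7). This gives a constant times

$$\int_0^\infty\omega_j(t)e^{-rZ_0t}\big(\|\partial_k\partial_j^2u\|+\|\partial_k^2\partial_j^2u\|+\kappa rw_kt\|\partial_j^2u\|\big)dt .$$

Since $rw_kte^{-rZ_0t}\le\sigma_k$, the bound follows.

*Step 5: the value of a review.* Fix $a$ and let $y:=z_a-w_a$. We have $z_aI_a=(A_a+rz_a)\Gamma\Phi$. Commuting $A_a$ with $\Gamma$ gives

$$z_aI_a=B+J,\qquad B:=\Gamma(\delta z_aL_a\Phi),\qquad J:=y\,\Gamma(r\Phi)-\Gamma(ry\Phi). \tag{11}$$

Since $0\le G\le\kappa$, we have $\Phi=O(\kappa Z_0)$. Differentiation gives

$$\partial_k\Phi=\kappa z_k(1+G),\qquad\partial_k^2\Phi=\kappa^2z_k(1+G+F_k),$$

$$\partial_b^i\partial_a^2\Phi=O(\kappa^{2+i}w_a\sigma_b)\qquad(b\ne a,\ i=1,2).$$

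The function $y$ and its first two derivatives are $O(\kappa w_a)$. Hence

$$[\Phi]_k=O(\kappa w_k),\qquad[y\Phi]_a=O(\kappa^2w_aZ_0),\qquad[y\Phi]_b=O(\kappa^2w_aw_b).$$

By (9), $J$ and $\partial_aJ$ are $O(\kappa^2w_a)$, and $\partial_bJ=O(\kappa^2w_a\sigma_b)$. By (10), $B=O(\kappa^2w_a)$ and $\partial_bB=O(\kappa^3w_a\sigma_b)$.

It remains to bound $\partial_aB$, which (10) does not cover. Let $\Psi$ be $\Phi$ minus its affine interpolation in $p_a$ between $p_a=0$ and $p_a=1$. Then $L_a\Psi=L_a\Phi$. The identity $\Psi=\Gamma(rZ\Psi-\delta\sum_kz_kL_k\Psi)$ therefore gives

$$B=\Gamma(rZ\Psi)-\Psi-\sum_{b\ne a}\Gamma(\delta z_bL_b\Psi). \tag{12}$$

Both $\Psi$ and $\partial_b^2\Psi$ vanish at $p_a\in\{0,1\}$. So they and their first $p_a$-derivatives are bounded by the norms of their second $p_a$-derivatives. For $i=0,1,2$, this yields

$$\partial_a^i\Psi=O(\kappa^2w_a),\qquad\partial_a^i\partial_b^2\Psi=O(\kappa^4w_a\sigma_b).$$

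Applying (9) and (10) to (12) gives $\partial_aB=O(\kappa^2w_a)$. Dividing (11) by $z_a$ completes the proof. ∎

**Proof of Proposition 2.** *The lower bound and uniqueness.* Let $\kappa\le2$. Let $X$ have mean $m$, and put $d:=X-m$ and $d_0:=0$. Let $\bar d$ and $Q_p(d)$ be the mean and variance of $(d_0,\dots,d_K)$ under the probabilities $F_0(p),\dots,F_K(p)$. The derivatives in the direction $d$ are

$$\partial_d^2G=\kappa^2Q_p(d),\qquad\partial_dF_a=\kappa F_a(d_a-\bar d),\qquad\partial_d^2F_a=\kappa^2F_a\big((d_a-\bar d)^2-Q_p(d)\big).$$

The choice probabilities at any two beliefs are within constant factors of each other. Since $Q_p(d)=\min_\xi\sum_{a\ge0}F_a(p)(d_a-\xi)^2$, every $Q_p(d)$ is within constant factors of $Q:=Q_m(d)$.

As $Ed=0$, Taylor's formula gives

$$\Delta(X;I)=E\int_0^1\Big\{(1-\tau)\big[\partial_d^2G+\partial_d^2F\cdot I(m)\big]+\partial_dF\cdot\big(I(X)-I(m)\big)\Big\}d\tau, \tag{13}$$

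with derivatives evaluated at $m+\tau d$. The term in $G$ is at least a positive constant times $\kappa^2EQ$. By Lemma 5, the term in $I(m)$ is $O(\kappa^4EQ)$.

For the last term, the Cauchy–Schwarz inequality gives $\bar d^{\,2}\le(1-F_0)\sum_aF_ad_a^2$. Hence $Q\ge\pi\sum_aF_a(m)d_a^2$. Lemma 5 gives

$$|I_a(X)-I_a(m)|=O\Big(\kappa^2\big(|d_a|+\textstyle\sum_b\sigma_b|d_b|\big)\Big),$$

and therefore

$$\sum_a\sigma_a\big(I_a(X)-I_a(m)\big)^2=O\Big(\kappa^4\sum_a\sigma_ad_a^2\Big)=O(\kappa^4Q/\pi).$$

By Cauchy–Schwarz again, the last term of (13) is $O(\kappa^3EQ/\sqrt\pi)$. So, for absolute constants $C_1,C_2>0$,

$$\Delta(X;I)\ge\kappa^2\Big(C_1-C_2\kappa^2-C_2\frac\kappa{\sqrt\pi}\Big)EQ .$$

If $\kappa\le\underline C\sqrt\pi$ with $\underline C$ small enough, this is positive unless $X$ is degenerate. Lemma 1 gives both optimality and uniqueness.

*One product with a small share.* Let $K=1$. After dividing payoffs by $\kappa$, this is the model of Section 2 with $F=z/(1+z)$. As $w\to0$, $F/w$ tends to $e^{\kappa p}$ in $C^2$. Hence, uniformly in $p$, $v$ and $\kappa\le2$,

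$$\varphi_v''(p)\to\kappa e^{-\kappa p}\Big[1-\frac{e^{\kappa v}-1}{\kappa v}(2-\kappa p)\Big].$$

The bracket is increasing in $p$. At $p=v$ it equals

$$e^{\kappa v}\Big[1-\frac{2(1-e^{-\kappa v})}{\kappa v}\Big],$$

which has the sign of $\kappa v-\bar\kappa$ and tends to $-1$ as $\kappa v\to0$.

If $\bar\kappa<\kappa\le2$, then $\varphi$ is not concave for small $w$, and the outside share is then arbitrarily close to one. Proposition 1 shows that $\kappa^*(\pi)\le\bar\kappa$ for all $\pi$.

Now let $\kappa$ range over a compact subset of $(0,\bar\kappa)$, and let $w$ be small. The function $\chi$ in (4) has second derivative $-F(m)\varphi_v''$ on $(0,v)$ and $F'$ on $(v,1)$. Both are at least a positive constant times $w$. Thus there is $\gamma>0$, depending only on the compact set, such that

$$\Delta(X;I)\ge\gamma w\operatorname{Var}X \tag{14}$$

for every technology, $\delta$ and $X$.

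*The limit as $\pi\to1$.* Keep $\kappa$ in that compact set, let $K$ be arbitrary, and put $\bar w:=\sum_aw_a$. Then $\bar w\le1/\pi-1$, and we may assume $\bar w\le1$. Use hats for the market that contains product $a$ alone. We first show that

$$|I_a-\hat I_a|+|\partial_a(I_a-\hat I_a)|=O(\bar w). \tag{15}$$

Compare (11) and (12) in the two markets.

- The difference $\Phi-\hat\Phi$ is $O(\bar w)$, and its first two $p_a$-derivatives are $O(w_a\bar w)$. Hence $\Psi-\hat\Psi$, $Z\Psi-\hat Z\hat\Psi$ and $y(\Phi-\hat\Phi)$ are $O(w_a\bar w)$, together with their first two $p_a$-derivatives.
- By (10), the sum in (12) and its $p_a$-derivative are $O(w_a\bar w)$.
- If $u$ depends only on $p_a$, then
$$(\hat\Gamma-\Gamma)(ru)=\int_0^\infty re^{-rt}\Big(1-\prod_{b\ne a}e^{tA_b}1\Big)e^{tA_a}u\,dt .$$
The factor in parentheses does not depend on $p_a$, and by (6) it lies in $[0,e^\kappa r\bar wt]$. By (6) and (8), this function and its $p_a$-derivative are $O(\bar w\|u\|_{C^2})$.

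The functions $y$, $\hat Z\hat\Psi$ and $y\hat\Phi$ are $O(w_a)$ in $C^2$, and $\hat\Phi$ is $O(1)$ in $C^2$. Together with (9), these facts show that $z_a(I_a-\hat I_a)$ and its $p_a$-derivative are $O(w_a\bar w)$. This proves (15).

Let $M:=\sum_aw_ad_a^2$ and $D:=\sum_aw_a|d_a|$, so that $D^2\le\bar wM$. By (15) and Lemma 5,

$$I_a(X)-I_a(m)=\hat I_a(X_a)-\hat I_a(m_a)+O(\bar w|d_a|+D).$$

Differentiating $F_a-\hat F_a=-z_a\sum_{b\ne a}z_b\big/\big(Z(1+z_a)\big)$ gives

$$\partial_d(F_a-\hat F_a)=O\big(w_a(\bar w|d_a|+D)\big),\qquad\partial_d^2(F_a-\hat F_a)=O\big(w_a(\bar wd_a^2+D|d_a|+M)\big).$$

Substitute these estimates and (15) into (13), using $\partial_d^2G=\kappa\sum_ad_a\partial_dF_a$. With (14), we obtain

$$\Delta(X;I)=\sum_a\hat\Delta(X_a;\hat I_a)+O(\bar w\,EM)\ge\big(\gamma-O(\bar w)\big)EM .$$

This is nonnegative for $\pi$ close to one. Values of $\kappa$ near zero are covered by the lower bound already proved. Hence $\liminf_{\pi\to1}\kappa^*(\pi)\ge\bar\kappa$, and the limit is $\bar\kappa$.

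*The upper bound.* Since $\kappa^*\le\bar\kappa$, it suffices to treat small $\pi$. Let $K=2$ and $\kappa=17\sqrt\pi$. Choose the weights so that $F_0=2\pi$ and $F_1=F_2$ at the belief $(0,\frac12)$. For small $\pi$, the outside share is everywhere at least $2\pi e^{-\kappa}\ge\pi$.

Let reviews of product 1 be fully revealing and reviews of product 2 uninformative. Then $I_2=0$. As in (5), $I_1\to\varphi:=R/F_1$ as $\delta\to1$, where now

$$R(p)=p_1G(1,p_2)+(1-p_1)G(0,p_2)-G(p).$$

Let $X=m\pm\eta d$ with equal probabilities. As $\eta\to0$,

$$\eta^{-2}\Delta\big(X;(\varphi,0)\big)\to\tfrac12\kappa^2Q_m(d)+\tfrac12\varphi\,\partial_d^2F_1+\partial_dF_1\,\partial_d\varphi . \tag{16}$$

Evaluate the right side at $m=(0,\frac12)$. There $\varphi=\partial_2\varphi=0$ and $F_1\partial_1\varphi=\kappa^2\lambda/2$, where

$$\lambda:=2\int_0^1(1-x)\,[F_1(1-F_1)](x,\tfrac12)\,dx\ \longrightarrow\ \tfrac14\quad\text{as }\pi\to0 .$$

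Take $d=(1,1+\xi)$ with $\xi=\kappa\lambda/2$. Then $Q_m(d)\le F_0+F_2\xi^2$ and $\partial_dF_1=\kappa F_1(F_0-F_2\xi)$. So the right side of (16) is at most

$$\tfrac12\kappa^2\big[(1+\kappa\lambda)F_0-\tfrac14F_2\kappa^2\lambda^2\big].$$

As $\pi\to0$, the bracket divided by $\pi$ tends to $2-289/128<0$.

Fix a small $\pi$. By continuity, the right side of (16) remains negative at $m=(m_1,\frac12)$ for small $m_1>0$. Choosing $\eta$ small and then $\delta$ close to one, we get $\Delta(X;I)<0$, where $X$ takes two interior values $(x_1,x_2)$ and $(x_1',x_2')$.

Take the prior $(x_1,x_2')$. As in Lemma 2, perturb the technologies slightly, so that a review of product 1 can move $x_1$ to $x_1'$ and a review of product 2 can move $x_2'$ to $x_2$. Both values of $X$ then occur at date 1 with positive probability, and pooling them beats FT. Hence $\kappa^*(\pi)\le17\sqrt\pi$ for small $\pi$. ∎

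**Proof of Proposition 3.** Lemmas 1 and 2 and their proofs apply to beliefs on $\{0,v,1\}$, with $F$ and $G$ evaluated at posterior means and with a prior of full support.

Take fully revealing reviews. At the belief that is certain of $v$, we have $I=0$. At the belief supported on $\{0,1\}$ with mean $x<v$, the value $I(x)$ is given by (5). It has a positive limit as $x\uparrow v$, because $R(v)>0$.

Pool these two beliefs, with weight $\epsilon$ on the second. As $\epsilon\to0$,

$$\frac\Delta\epsilon\to G(x)-G(v)+(v-x)F(v)-\big(F(v)-F(x)\big)I(x)\le\big(F(v)-F(x)\big)\big(v-x-I(x)\big).$$

This is negative for $x$ close to $v$, and Lemma 2 completes the proof. ∎
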